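\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{\LARGE Higher Dimensional Consensus: Finite-Time Convergence to Generic Targets on $(K+1)$-Connected Undirected Networks}
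\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In higher dimensional consensus (HDC), $K$ anchors hold fixed states and $M$ sensors run a linear iteration with constant weights over a sparse graph. The learning problem asks for weights that drive the sensors to a prescribed linear map, $\bW$, of the anchor states. Khan, Kar, and Moura relaxed this problem and obtained a tradeoff between speed and accuracy. This paper asks when the original problem has such a tradeoff.

We prove that it has none if the graph is undirected and $(K+1)$-connected. For every placement of the anchors and every $\bW$ outside a proper algebraic set, real weights realize $\bW$ exactly while giving the iteration any prescribed real characteristic polynomial with no root at $1$. In particular, the sensors can reach the target exactly in $M$ steps. The weights include self-weights and may be negative and nonsymmetric; we give no bound on their size. For $K\geq2$ the connectivity cannot be lowered. On a $K$-regular, $K$-connected graph with more than $2K$ nodes, a generic target is still realized exactly by a convergent iteration, but every fixed bound below $1$ on the spectral radius forces a positive error on an open set of targets.
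\end{abstract}

\section{Introduction}\label{intro}
This paper studies how fast a sparse network can compute a prescribed linear function of the data held by a few of its nodes. The setting is higher dimensional consensus (HDC)~\cite{kkm}, which covers leader-follower algorithms, barycentric localization~\cite{diloc}, and the leader-driven form of affine formation control~\cite{lin16,li26}. There are $K$ anchors, with constant states $\bU$, and $M$ sensors, whose states follow $\bX(t+1)=\bP\bX(t)+\bB\bU$. The matrices $\bB$ and $\bP$ must respect the communication graph. Given a target $\bW$, the learning problem is to make $(\bI-\bP)^{-1}\bB$ close to $\bW$ while the spectral radius satisfies $\rho(\bP)\leq\ve$.

The problem is not convex. Khan, Kar, and Moura~\cite{kkm} replace the spectral radius by a norm and the error by an upper bound. They obtain a convex Pareto front along which speed is exchanged for accuracy. This leaves open whether the exchange is forced by the network or comes from the relaxation. We show that the answer changes between connectivity $K$ and connectivity $K+1$. Below, \emph{generic} means outside the zero set of a nonzero polynomial.

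\textbf{Connectivity $K+1$: No tradeoff.} On a $(K+1)$-connected undirected graph, a generic target is realized exactly with any real characteristic polynomial of $\bP$ that has no root at $1$ (Theorem~\ref{thm_conn}). Taking $\bP$ nilpotent gives exact convergence in $M$ steps. It follows that the optimal value of the learning problem is zero for \emph{every} target and every $\ve$, including $\ve=0$. We deduce this from a sufficient condition for directed graphs (Theorem~\ref{thm_main}).

\textbf{Connectivity $K$: The tradeoff can be forced.} On a $K$-connected graph, a generic target is still realized exactly by some convergent iteration. However, if $K\geq2$ and the graph is $K$-regular with more than $2K$ nodes, then for every $\ve<1$ an open set of targets has positive optimal error (Corollary~\ref{cor_reg}). Thus a long ring with two anchors has a tradeoff, and it disappears when each node is also linked to the opposite node.

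The closest earlier results concern formation control. Linial, Lov\'asz, and Wigderson~\cite{llw} connected disjoint paths with the general position of network equilibria. Lin et al.~\cite{lin16} characterized the directed graphs on which a generic affine formation can be stabilized; the stabilizing step is a real scaling of rows, as in the theorem of Fisher and Fuller~\cite{ff}. This gives convergence, but not a prescribed rate. Complex row scalings can assign the entire spectrum by Friedland's theorem~\cite{friedland}, and complex weights are used for planar formations in~\cite{lin14}. They couple two real components of the state, which HDC does not allow. With real weights and one leader, poles can be placed along a spanning tree~\cite{mulla}. For affine formations, recent designs improve the rate by convex optimization over symmetric weights~\cite{li26}. Finite-time computation is also known when nodes store past observations~\cite{sundaram} or the weights vary with time~\cite{costello}. To our knowledge, no connectivity condition was known to give arbitrary poles, or finite-time convergence, with several anchors, constant real weights, and no extra memory.

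Our problem is also one of real pole placement by static decentralized feedback. Real and complex pole placement are known to differ~\cite{eg}. The classical positive results over the reals concern generic plants or impose conditions on the channel dimensions~\cite{wang,rsw,lk}. Here the plant is far from generic: the measurements are sparse, they are tied together by $\bW$, and each sensor may have only two free gains. Our last step is the nilpotent-Jacobian method of Drew et al.~\cite{drew}, which is similar in spirit to the linearization arguments for Wang's theorem~\cite{wang,rsw}. That method needs a real nilpotent matrix at which the characteristic polynomial map has full rank. The main work of this paper is to produce one, by adding sensors one at a time and using a dimension count to restore general position after each step.

\subsection{Organization of the Paper}
Section~\ref{prelim} fixes notation and Section~\ref{form} formulates the problem. Section~\ref{inverse} states the main theorem and derives its consequences. The proof occupies Sections~\ref{generic} and~\ref{nilp}. Section~\ref{trade} treats the cases in which a tradeoff remains, and Section~\ref{conc} concludes.

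\section{Preliminaries}\label{prelim}
This section collects the graph notions and determinant identities that we use.

\subsection{Fans and Spare Edges}
The network is a directed graph, $\cG$, on $N=K+M$ nodes, with $K\geq1$. The set of sensors is $\Omega=\{1,\ldots,M\}$, and the set of anchors, $\kappa$, is indexed separately. We say that $l$ \emph{hears} $j\neq l$ if there is a link from $j$ to $l$, and we write $\cK(l)$ for the set of nodes that $l$ hears. In an undirected graph, every link runs both ways. An undirected graph is \emph{$c$-connected} if it has more than $c$ nodes and stays connected after the removal of any set of fewer than $c$ nodes.

\begin{definition}[Fan]
A fan at a sensor $x$ is a family of $K$ directed paths, one from each anchor to $x$, any two of which share only $x$. Its \emph{tips} are the $K$ nodes that immediately precede $x$ on these paths.
\end{definition}

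\begin{definition}[Spare edge]
A pair of sensors $\{x,l\}$ is a spare edge if they hear each other, $x$ has a fan that avoids $l$, and $l$ has a fan that avoids $x$.
\end{definition}

By the fan form of Menger's theorem~\cite{diestel}, every sensor of a $K$-connected undirected graph has a fan.

\subsection{Principal Minors}
Let $\bQ$ be an $M\times M$ matrix with rows $\bq_1,\ldots,\bq_M$. For $A\subseteq\Omega$, let $\bQ_A$ be the principal submatrix on $A$, and let $f_A=\det\bQ_A$, with $f_\emptyset=1$. We abbreviate $A\cup\{j\}$ to $A+j$ and $A\setminus\{j\}$ to $A-j$.

For $j\notin A$, expansion along row $j$ gives
\begin{equation}\label{cof}
f_{A+j}=\bq_j\,\bg(A,j),
\end{equation}
where $\bg(A,j)\in\R^M$ is the column of cofactors, extended by zero outside $A+j$. It depends only on the rows in $A$ and is linear in each of them. If $f_A\neq0$, its $j$th entry is $f_A$ and its restriction to $A$ is $-f_A\bQ_A^{-1}\bQ_{A,j}$, where $\bQ_{A,j}$ is the part of column $j$ in the rows $A$. Hence, for $i\notin A$, the number $\bq_i\bg(A,j)/f_A$ is the $(i,j)$ entry of the Schur complement of $\bQ_A$. This gives Sylvester's identity: for distinct $x,l\notin A$,
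\begin{equation}\label{syl}
f_A\,f_{A+l+x}=\det\begin{bmatrix}
\bq_l\,\bg(A,l)&\bq_l\,\bg(A,x)\\
\bq_x\,\bg(A,l)&\bq_x\,\bg(A,x)
\end{bmatrix}.
\end{equation}

An $M\times M$ matrix is \emph{cyclic} if its powers of orders $0,\ldots,M-1$ are linearly independent, or equivalently, if it is similar to the companion matrix of its characteristic polynomial. Cyclic matrices form an open set. A nilpotent matrix is cyclic exactly when its rank is $M-1$.

\section{Problem Formulation}\label{form}
Let $\bU\in\R^{K\times m}$ and $\bX(t)\in\R^{M\times m}$ collect the states of the anchors and the sensors. The HDC iteration is
\begin{equation}\label{hdc}
\bX(t+1)=\bP\bX(t)+\bB\bU,\qquad t\geq0.
\end{equation}
A pair of real matrices $(\bB,\bP)$ is \emph{admissible} if $b_{lk}=0$ whenever $k\notin\cK(l)$, and $p_{lj}=0$ whenever $j\notin\cK(l)+l$. As in~\cite{kkm}, self-weights are allowed, and there is no sign or symmetry constraint.

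\textbf{Learning: Unrelaxed problem.} Given $\bW\in\R^{M\times K}$, $\ve\in[0,1)$, and any matrix norm, determine
\begin{equation}\label{err}
e(\ve;\bW)=\inf\left\{\|(\bI-\bP)^{-1}\bB-\bW\|~:~(\bB,\bP)\mbox{ admissible},~\rho(\bP)\leq\ve\right\}.
\end{equation}

An admissible pair \emph{realizes} $\bW$ if $\bI-\bP$ is invertible and $(\bI-\bP)^{-1}\bB=\bW$. In that case,
\begin{equation}\label{errdyn}
\bX(t)-\bW\bU=\bP^t\left(\bX(0)-\bW\bU\right).
\end{equation}

Realization is a linear condition on each row of $\bQ=\bI-\bP$. Define
\begin{equation}
\cS_l=\left\{\br\in\R^{1\times M}~:~r_j=0\mbox{ for } j\in\Omega\setminus(\cK(l)+l),~~(\br\bW)_k=0\mbox{ for } k\in\kappa\setminus\cK(l)\right\},
\end{equation}
and let $\cL(\bW)$ be the space of matrices whose $l$th row lies in $\cS_l$ for every $l$. The pairs that realize $\bW$ are exactly
\begin{equation}\label{param}
(\bB,\bP)=(\bQ\bW,\ \bI-\bQ),\qquad\bQ\in\cL(\bW),\quad\det\bQ\neq0.
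\end{equation}
We also use the $N\times K$ matrix
\begin{equation}
\bZ=\begin{bmatrix}\bI_K\\ \bW\end{bmatrix},
\end{equation}
whose rows are indexed by the nodes, and we write $\bZ_J$ for its rows in a set $J$. The elements of $\cS_l$ are the sensor parts of the row vectors that are supported on $\cK(l)+l$ and annihilate $\bZ$.

If speed is ignored, the situation is understood. A generic target is realized with $\rho(\bP)<1$ if and only if every sensor has a fan. This is essentially known~\cite{llw,lin16}, and Appendix~\ref{app_slow} gives a proof in our notation.

\section{Inverse Problem: Learning with a Prescribed Spectrum}\label{inverse}
We now state the main result.

\begin{theorem}\label{thm_main}
Let $\cG$ be a directed graph with $M\geq2$ sensors, and suppose that the spare edges form a connected graph on $\Omega$. Then a generic $\bW\in\R^{M\times K}$ has the following property. For every real monic polynomial $\varphi$ of degree $M$ with $\varphi(1)\neq0$, there is an admissible pair $(\bB,\bP)$ that realizes $\bW$, with $\bP$ cyclic and $\det(s\bI-\bP)=\varphi(s)$.
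\end{theorem}

The exceptional set of targets does not depend on $\varphi$. We postpone the proof to Section~\ref{proof_main} and first draw the consequences.

\subsection{Undirected Networks}
\begin{theorem}\label{thm_conn}
Let $\cG$ be undirected with $N\geq K+2$ nodes. The conclusion of Theorem~\ref{thm_main} holds for every choice of $K$ anchors if and only if $\cG$ is $(K+1)$-connected.
\end{theorem}
\begin{IEEEproof}
Let $\cG$ be $(K+1)$-connected. Removing the anchors leaves a connected graph on $\Omega$. Removing one sensor, $l$, leaves a $K$-connected graph, so every other sensor has a fan that avoids $l$. Hence every edge between sensors is spare, and Theorem~\ref{thm_main} applies.

Otherwise, some set of at most $K$ nodes separates two other nodes. Enlarge it to a set of $K$ nodes that still omits these two, and take this set as the anchors. After a permutation, every admissible $\bP$ is block diagonal with at least two blocks. If it is nilpotent, its rank is at most $M-2$, so it is not cyclic.
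\end{IEEEproof}

The converse direction uses cyclicity. Finite-time convergence alone can occur on less connected graphs, for instance when every sensor hears all the anchors.

\begin{corollary}\label{cor_zero}
Suppose that $\cG$ satisfies the hypothesis of Theorem~\ref{thm_main}, as it does when it is undirected and $(K+1)$-connected. For generic $\bW$, there are admissible weights such that
\begin{equation}
\bX(t)=\bW\bU\qquad\mbox{for all }t\geq M,\mbox{ all }\bX(0),\mbox{ and all }\bU.
\end{equation}
Moreover, $e(\ve;\bW)=0$ for every $\bW\in\R^{M\times K}$ and every $\ve\in[0,1)$.
\end{corollary}
\begin{IEEEproof}
Take $\varphi(s)=s^M$ and use~\eqref{errdyn}. The targets realized with $\rho(\bP)=0$ are then dense, which gives the second statement.
\end{IEEEproof}

We make three comments on these results.
\begin{itemize}
\item \emph{Feedback is needed.} If $\bP$ is triangular after a permutation, some sensor uses no other sensor. When all entries of $\bW$ are nonzero, that sensor must hear all $K$ anchors. On a graph with no such sensor, the nilpotency in Corollary~\ref{cor_zero} comes from cancellation around cycles.
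\item \emph{Genericity is needed.} Let $\bW$ have a single nonzero entry, in position $(l,k)$, and let the distance from anchor $k$ to sensor $l$ be at least three. Then $\bQ\bW=\bB$ forces column $l$ of $\bQ$ to vanish, so nothing realizes $\bW$.
\item \emph{Two-way links are needed for arbitrary spectra.} If no two sensors hear each other, then $\operatorname{tr}\bP^2=\sum_lp_{ll}^2\geq0$. This excludes $\varphi(s)=s^{M-2}(s^2+1/4)$, however well connected the graph is.
\end{itemize}

\subsection{Application: Affine Formations}
In localization and affine formation control, $K=m+1$ and the rows of $\bW$ sum to one. Such targets lie in a proper affine subspace, so they require a short additional argument.

\begin{corollary}
Let $\cG$ be undirected and $(m+2)$-connected, and let $m+1$ anchors have affinely independent positions $\bU$ in $\R^m$. For generic sensor positions $\bX^\ast\in\R^{M\times m}$, there are admissible weights, summing to one at each sensor, such that $\bX(t)=\bX^\ast$ for all $t\geq M$ and all $\bX(0)$. If an affine map is applied to the anchor positions, the same weights bring the sensors to the image of $\bX^\ast$ in $M$ steps.
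\end{corollary}
\begin{IEEEproof}
The map $\bW\mapsto\bW\bU$ is an affine bijection from $\{\bW:\bW\mathbf{1}=\mathbf{1}\}$ onto $\R^{M\times m}$. By Corollary~\ref{cor_zero}, there is a nonzero polynomial $\gamma$ such that $\bW$ has a nilpotent realization whenever $\gamma(\bW)\neq0$. Choose $\bW_0$ with $\gamma(\bW_0)\neq0$ and nonzero row sums, and put $\bD=\operatorname{diag}(\bW_0\mathbf{1})$. The polynomial $\bW\mapsto\gamma(\bD\bW)$ is nonzero at $\bD^{-1}\bW_0$, so it is nonzero at a generic point of $\{\bW\mathbf{1}=\mathbf{1}\}$.

If $(\bB',\bP')$ is a nilpotent realization of $\bD\bW$, then $(\bB,\bP)=(\bD^{-1}\bB',\bD^{-1}\bP'\bD)$ is one of $\bW$. The weights sum to one because $\bB\mathbf{1}=(\bI-\bP)\bW\mathbf{1}=(\bI-\bP)\mathbf{1}$. The last claim follows from~\eqref{errdyn}, since affine maps preserve affine combinations.
\end{IEEEproof}

\section{Generic Targets: Properties of the Principal Minors}\label{generic}
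For fixed $\bW$, we regard $f_A$ and $\bg(A,j)$ as polynomial functions on the vector space $\cL(\bW)$. The next two lemmas contain all that the proof of Theorem~\ref{thm_main} needs from the graph.

\subsection{Nonvanishing}
\begin{lem}\label{lem_gen}
Suppose that every sensor has a fan. For generic $\bW$, the following hold.

(a) For every $A\subseteq\Omega$, the polynomial $f_A$ is nonzero.

(b) Let $\{x,l\}$ be a spare edge, taken in either order, and let $A,A'\subseteq\Omega\setminus\{x,l\}$. There are fixed vectors $\br,\br'\in\cS_x$ for which the polynomial
\begin{equation}\label{two}
\det\begin{bmatrix}
\br\,\bg(A,x)&\br\,\bg(A',l)\\
\br'\bg(A,x)&\br'\bg(A',l)
\end{bmatrix}
\end{equation}
is nonzero.
\end{lem}
\begin{IEEEproof}
We first let the weights vary and the target follow. For an admissible pair with $\bQ=\bI-\bP$ invertible, put $\bW=\bQ^{-1}\bB$ and form $\bZ$. Extend the vectors $\bg$ by zero on the anchors. For each sensor $x$, let $J_x$ be the set of tips of a chosen fan at $x$. Consider the following finite list of rational functions of $(\bB,\bP)$:
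\begin{itemize}
\item the minors $f_A$;
\item the determinants $\det\bZ_{J_x}$;
\item for each $(x,l,A,A')$ as in~(b), the minor of $[\bZ~|~\bg(A,x)~|~\bg(A',l)]$ on the $K+2$ rows $J+x+l$, where $J$ is the set of tips of a chosen fan at $x$ that avoids $l$.
\end{itemize}

None of them vanishes identically. To see this, take a fan at $x$ and define its \emph{copy weights}: each interior node of a path puts weight $1$ on its predecessor, and all other weights are $0$. Then $\bP$ is strictly triangular after a permutation, so $f_A=1$ for all $A$. The row of $\bZ$ at the tip of the path from anchor $k$ is the $k$th unit row. This settles the first two kinds of function. If the fan avoids $l$, then columns $x$ and $l$ of $\bP$ are zero. Hence $\bg(A,x)$ and $\bg(A',l)$ are the unit vectors at $x$ and $l$, and the corresponding minor of the third kind is $\pm1$.

We may therefore fix one admissible pair $(\bB^\circ,\bI-\bQ^\circ)$, with target $\bW^\circ$, at which all functions on the list are defined and nonzero.

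Now let the target vary. Whenever all $\bZ_{J_x}$ are invertible, modify each row $x$ of $[-\bB^\circ~|~\bQ^\circ]$ in the $K$ positions $J_x$, in the unique way that makes it annihilate $\bZ$. Since $J_x\subseteq\cK(x)$, the sensor part of the result is a matrix $\bQ(\bW)\in\cL(\bW)$. It is rational in $\bW$, and $\bQ(\bW^\circ)=\bQ^\circ$. Evaluated on $\bZ$ and $\bQ(\bW)$, the determinants on the list become rational functions of $\bW$ that are nonzero at $\bW^\circ$. So they are all nonzero for generic $\bW$, which proves~(a).

For~(b), the nonzero minor of the third kind gives two row vectors supported on $J+x+l\subseteq\cK(x)+x$ whose products with $[\bZ~|~\bg(A,x)~|~\bg(A',l)]$ are $(\mathbf{0},1,0)$ and $(\mathbf{0},0,1)$. Their sensor parts $\br,\br'$ lie in $\cS_x$, and~\eqref{two} equals $1$ at $\bQ(\bW)$.
\end{IEEEproof}

\subsection{Irreducibility}
\begin{lem}\label{lem_irr}
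Let $\bW$ satisfy (a) and (b) of Lemma~\ref{lem_gen}. If a nonempty set $T\subseteq\Omega$ is connected by the spare edges within it, then $f_T$ is irreducible over $\R$.
\end{lem}
\begin{IEEEproof}
The polynomial $f_T$ is nonzero and homogeneous of degree one in each row in $T$. Every factor is therefore homogeneous in each row, of degree zero or one. A factorization into two nonconstant factors thus splits $T$ into two nonempty sets, with each factor depending only on the rows of one set. Some spare edge $\{x,l\}$ joins the two sets. Whatever the other rows are, the bilinear form $(\bq_l,\bq_x)\mapsto f_T$ on $\cS_l\times\cS_x$ then has rank at most one.

Put $A=T-x-l$. By (a), and by (b) in both orders with $A'=A$, we can fix the rows in $A$ so that $f_A\neq0$ and the map
\[
\br\mapsto\left(\br\,\bg(A,l),\ \br\,\bg(A,x)\right)
\]
sends both $\cS_l$ and $\cS_x$ onto $\R^2$. Indeed, this only requires three nonzero polynomials to be nonzero at the same point. By~\eqref{syl}, the bilinear form now has rank two, a contradiction.
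\end{IEEEproof}

\section{Nilpotent Points: Construction and Pole Placement}\label{nilp}
In this section, $\cG$ satisfies the hypothesis of Theorem~\ref{thm_main}. Every sensor lies on a spare edge and so has a fan. We fix a target $\bW$ that satisfies (a) and (b) of Lemma~\ref{lem_gen}.

Number the sensors so that each one after the first is joined to an earlier one by a spare edge, and write $[n]=\{1,\ldots,n\}$. By Lemma~\ref{lem_irr}, every $f_{[n]}$ is irreducible. Let $\cL_n=\cS_1\times\cdots\times\cS_n$. A point $q\in\cL_n$ is a choice of the first $n$ rows of $\bQ$, each of full length $M$. Define $\sigma_n:\cL_n\rightarrow\R^n$ by its components
\begin{equation}
\sigma_{n,k}=\sum_{A\subseteq[n],\,|A|=k}f_A,\qquad\mbox{so that}\qquad\det(s\bI+\bQ_{[n]})=s^n+\sum_{k=1}^n\sigma_{n,k}\,s^{n-k}.
\end{equation}
Thus $\bQ_{[n]}$ is nilpotent exactly when $\sigma_n(q)=0$.

\begin{definition}[Regular and good points]
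A point $q\in\cL_n$ is \emph{regular} if $\sigma_n(q)=0$ and the derivative of $\sigma_n$ at $q$ is onto. The set of regular points is $\cR_n$. A regular point is \emph{good} if there is an index $l\in[n]$ such that $f_A(q)\neq0$ for all $A\subseteq[n]-l$.
\end{definition}

When it is nonempty, $\cR_n$ is a real analytic submanifold of codimension $n$. We will show by induction that every $\cR_n$ contains a good point. It is $\bQ$ that we make nilpotent here; the matrix $\bP$ is obtained from it in Section~\ref{proof_main}.

\subsection{Restoring General Position}
To add a sensor, we need several polynomials to be nonzero at a regular point. The following lemma shows that one good point is enough to arrange this.

\begin{lem}\label{lem_move}
Suppose that $\cR_n$ contains a good point. Let $F_1,\ldots,F_a$ be real polynomials on $\cL_n$, each homogeneous in each row separately, and none divisible by $f_{[n]}$. Then all of them are nonzero at some common point of $\cR_n$.
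\end{lem}
\begin{IEEEproof}
Since $f_{[n]}$ is irreducible, it does not divide $F=F_1\cdots F_a$. Assume, on the contrary, that $F$ vanishes on $\cR_n$. Let $q$ be a good point with index $l$, let $\nu=\dim\cL_n$, and work in the complexification of $\cL_n$.

Since $q$ is regular, it lies on a unique irreducible component, $Y$, of the complex zero set of $\sigma_n$, and $\dim Y=\nu-n$. By the implicit function theorem, $Y$ has a holomorphic parametrization near $q$ that sends real parameters to points of $\cR_n$. A holomorphic function that vanishes for all real parameters vanishes identically. So $F$ vanishes on a neighborhood of $q$ in $Y$, and hence on $Y$. As $\sigma_{n,n}=f_{[n]}$, we have
\begin{equation}
Y\subseteq V\triangleq\{f_{[n]}=F=0\},\qquad\dim V\leq\nu-2,
\end{equation}
by Lemma~\ref{lem_ag}(i) in Appendix~\ref{app_res}.

For $\bd\in\C^n$, let $\bd\cdot y$ be the point obtained from $y$ by multiplying its $i$th row by $d_i$. The set $V$ is invariant under this operation, because $f_{[n]}$ and $F$ are homogeneous in each row. We thus have a morphism
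\begin{equation}
(\C\setminus\{0\})^n\times Y\rightarrow V,\qquad(\bd,y)\mapsto\bd^{-1}\cdot y,
\end{equation}
where the inverse is taken entrywise. Its domain is irreducible of dimension $\nu$. Its fiber over $q$ contains $(\mathbf{1},q)$, so this fiber has dimension at least two by Lemma~\ref{lem_ag}(ii). The fiber is isomorphic to $\{\bd\in(\C\setminus\{0\})^n:\bd\cdot q\in Y\}$, which is contained in the algebraic cone
\begin{equation}
\Gamma=\{\bd\in\C^n~:~\sigma_n(\bd\cdot q)=0\}.
\end{equation}
Hence $\dim\Gamma\geq2$. By Lemma~\ref{lem_ag}(iii), there is a nonzero $\bd\in\Gamma$ with $d_l=0$. Let $A\subseteq[n]-l$ be its support. Only one term survives in $\sigma_{n,|A|}$, so
\begin{equation}
0=\sigma_{n,|A|}(\bd\cdot q)=f_A(q)\prod_{i\in A}d_i.
\end{equation}
This contradicts $f_A(q)\neq0$.
\end{IEEEproof}

\subsection{Adding a Sensor}
\begin{lem}\label{lem_step}
For $n=1,\ldots,M$, the set $\cR_n$ contains a good point.
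\end{lem}
\begin{IEEEproof}
For $n=1$, the map $\sigma_1=f_{\{1\}}$ is a nonzero linear form. So $q=0$ is regular, and it is good with $l=1$.

Suppose that $\cR_n$ contains a good point, with $n<M$. Put $T=[n]$ and $x=n+1$, and let $l\in T$ be joined to $x$ by a spare edge. We construct a good point of $\cR_{n+1}$ with index $l$.

\emph{Choice of the old rows.} We apply Lemma~\ref{lem_move} to three families of polynomials.
\begin{itemize}
\item The minors $f_A$ with $A\subseteq T-l$.
\item For each $A\subseteq T-l$, a nonzero polynomial~\eqref{two} with $A'=T-l$.
\item The polynomial $q\mapsto f_{T+x}(q,\br_0)$, where $\br_0\in\cS_x$ is chosen so that it is not divisible by $f_T$.
\end{itemize}
Such an $\br_0$ exists, for otherwise $f_T$ would be a proper factor of the irreducible polynomial $f_{T+x}$. The polynomials in the first two families are nonzero and do not involve row $l$, so $f_T$ divides none of them. All are homogeneous in each row. We obtain $q\in\cR_n$ at which they are all nonzero. Below, the vectors $\bg$ are evaluated at $q$.

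\emph{Choice of the new row.} The linear form $\lambda(\br)=f_{T+x}(q,\br)$ on $\cS_x$ is nonzero. By~\eqref{cof}, $\bq_l\,\bg(T-l,l)=f_T(q)=0$. Hence~\eqref{syl} reads
\begin{equation}
f_{T-l}(q)\,\lambda(\br)=-\left(\bq_l\,\bg(T-l,x)\right)\left(\br\,\bg(T-l,l)\right).
\end{equation}
So $\lambda$ is a nonzero multiple of $\br\mapsto\br\,\bg(T-l,l)$. By the second family, for each $A\subseteq T-l$ the form $\br\mapsto\br\,\bg(A,x)$ is linearly independent of $\lambda$, and so does not vanish identically on $\ker\lambda$. A real vector space is not a finite union of proper subspaces. Therefore some $\bar{\br}\in\cS_x$ satisfies
\begin{equation}\label{rbar}
\lambda(\bar{\br})=0,\qquad\bar{\br}\,\bg(A,x)\neq0\quad\mbox{for all }A\subseteq T-l.
\end{equation}

\emph{A regular point.} Every minor that involves $x$ is linear in row $x$. Hence $\sigma_{n+1}(q,\mathbf{0})=0$, and the derivative of $\sigma_{n+1}$ at $(q,\mathbf{0})$ has the form
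\begin{equation}\label{der}
(\dot q,\dot{\br})\mapsto\left(\sigma_n'(q)\dot q+\Lambda\dot{\br},\ \lambda(\dot{\br})\right)\in\R^n\times\R
\end{equation}
for some linear map $\Lambda$. It is onto, because $\sigma_n'(q)$ is onto and $\lambda\neq0$. Thus $(q,\mathbf{0})\in\cR_{n+1}$.

\emph{A good point.} Choose $\dot q$ with $\sigma_n'(q)\dot q=-\Lambda\bar{\br}$. By~\eqref{rbar} and~\eqref{der}, the vector $(\dot q,\bar{\br})$ is tangent to $\cR_{n+1}$. So $\cR_{n+1}$ contains a smooth curve
\[
\left(q+\tau\dot q+O(\tau^2),\ \tau\bar{\br}+O(\tau^2)\right).
\]
Along this curve, for every $A\subseteq T-l$,
\begin{equation}
f_A=f_A(q)+O(\tau),\qquad f_{A+x}=\tau\,\bar{\br}\,\bg(A,x)+O(\tau^2).
\end{equation}
These are all the principal minors on subsets of $[n+1]-l$, and they are nonzero for small $\tau\neq0$. The corresponding point is good.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm_main}}\label{proof_main}
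With Lemma~\ref{lem_step} in hand, we finish by the nilpotent-Jacobian argument of~\cite{drew}.

\begin{IEEEproof}
Take $\bQ_0\in\cR_M$. It is nilpotent, and the derivative of $\sigma_{M,M}=\det$ at $\bQ_0$ is nonzero. Hence some cofactor is nonzero, $\bQ_0$ has rank $M-1$, and $\bQ_0$ is cyclic. Choose a neighborhood of $\bQ_0$ in $\cL(\bW)$ that consists of cyclic matrices. Since $\bQ_0$ is regular, the image of this neighborhood under $\sigma_M$ contains a neighborhood of $0\in\R^M$.

Write $\varphi(s+1)=s^M+\sum_{k=1}^Mc_ks^{M-k}$. For small $\tau>0$, there is then a cyclic $\bQ_\tau\in\cL(\bW)$ with $\sigma_{M,k}(\bQ_\tau)=\tau^kc_k$ for all $k$. Put $\bQ=\bQ_\tau/\tau$. Since $\sigma_{M,k}$ is homogeneous of degree $k$,
\begin{equation}
\det(s\bI+\bQ)=\varphi(s+1),\qquad\det\bQ=\varphi(1)\neq0.
\end{equation}
By~\eqref{param}, the pair $(\bB,\bP)=(\bQ\bW,\bI-\bQ)$ realizes $\bW$. The matrix $\bP$ is cyclic, and $\det(s\bI-\bP)=\det((s-1)\bI+\bQ)=\varphi(s)$.
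\end{IEEEproof}

\section{Performance-Speed Tradeoff}\label{trade}
This section describes two ways in which a tradeoff returns: the network may have no surplus links, or the design may be limited to contractions in a given norm.

\subsection{Networks with Exactly $K$ Neighbors per Sensor}
\begin{theorem}\label{thm_tight}
Suppose that every sensor has a fan and hears exactly $K$ nodes, and that the links between distinct sensors contain a directed cycle. Then a generic target is realized with $\rho(\bP)<1$. However, for every $\ve\in[0,1)$, there is a nonempty open set of targets with $e(\ve;\bW)>0$.
\end{theorem}
\begin{IEEEproof}
The first statement is Lemma~\ref{lem_slow} in Appendix~\ref{app_slow}. For the second, let $\mathcal{W}$ be the open set of targets for which every $\bZ_{\cK(l)}$ is invertible. For $\bW\in\mathcal{W}$, each $\cS_l$ is a line, spanned by a unique row whose $l$th entry is $1$. These rows form a matrix $\bH(\bW)$ that is continuous in $\bW$, and $\cL(\bW)$ consists of the matrices $\bD\bH(\bW)$ with $\bD$ real and diagonal. Define the open set
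\begin{equation}
\mathcal{O}=\left\{\bW\in\mathcal{W}~:~\|\bI-\bH(\bW)\|_\infty<1,~~\det\bH(\bW)<\left(\frac{1-\ve}{1+\ve}\right)^M\right\},
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute row sum.

We first show that $\mathcal{O}$ is nonempty. Let $\bP_0$ have weight $\theta\in(0,1)$ on the links of a directed cycle of length $c$, and zeros elsewhere. Then $\|\bP_0\|_\infty=\theta$ and $\det(\bI-\bP_0)=1-\theta^c$. For $\theta$ near $1$, the matrix $\bI-\bP_0$ satisfies both inequalities required of $\bH$. The tips of a fan at $l$ are the whole of $\cK(l)$, and the copy weights in the proof of Lemma~\ref{lem_gen} have zero diagonal. So each $\det\bZ_{\cK(l)}$ is a nonzero rational function on the space of admissible pairs with zero diagonal. Hence there are such pairs $(\bB,\bP)$ arbitrarily near $(\mathbf{0},\bP_0)$ whose target $\bW$ lies in $\mathcal{W}$. For these, $\bH(\bW)=\bI-\bP$, so $\bW\in\mathcal{O}$ when the pair is near enough.

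Next, suppose that some $\bW\in\mathcal{O}$ is realized with $\rho(\bP)\leq\ve$. Then $\bQ=\bI-\bP=\bD\bH(\bW)$ with $\bD=\operatorname{diag}(d_l)$ invertible, and the eigenvalues of $\bQ$ lie in the disc $|s-1|\leq\ve$. The $l$th Gershgorin disc of $\bQ$ has center $d_l$ and radius less than $|d_l|$, so it misses the imaginary axis. If some $d_l$ were negative, the discs in the left half-plane would be disjoint from the others and would contain an eigenvalue. Therefore all $d_l$ are positive. By the inequality of arithmetic and geometric means,
\begin{equation}
\prod_ld_l\leq\left(\frac{\operatorname{tr}\bQ}{M}\right)^M\leq(1+\ve)^M.
\end{equation}
Also $\det\bQ\geq(1-\ve)^M$. Thus $\det\bH(\bW)\geq((1-\ve)/(1+\ve))^M$, a contradiction.

So the open set $\mathcal{O}$ contains no matrix $(\bI-\bP)^{-1}\bB$ that is feasible in~\eqref{err}. Each of its points is at positive distance from the set of such matrices.
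\end{IEEEproof}

\begin{corollary}\label{cor_reg}
Let $K\geq2$, and let $\cG$ be undirected, $K$-regular, and $K$-connected, with $N>2K$. The conclusion of Theorem~\ref{thm_tight} holds for every choice of $K$ anchors.
\end{corollary}
\begin{IEEEproof}
Every sensor has a fan and $K$ neighbors. At most $K^2$ of the $KN/2$ edges meet an anchor. So some edge joins two sensors, and it is a directed cycle of length two.
\end{IEEEproof}

Such graphs exist with arbitrarily many nodes for every $K\geq2$~\cite{harary}. Hence connectivity $K+1$ cannot be replaced by connectivity $K$ in Corollary~\ref{cor_zero}. For $K=2$ and even $N\geq6$, the ring falls under Corollary~\ref{cor_reg}. Joining opposite nodes turns it into the M\"obius ladder, which is $3$-connected and falls under Corollary~\ref{cor_zero}. On that graph, information needs about $N/4$ steps to travel from an anchor to the farthest sensor, so the bound of $M$ steps is optimal up to a constant factor.

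\subsection{The Norm Relaxation}
The relaxation in~\cite{kkm} minimizes the utility
\begin{equation}
u(\bB,\bP)=\frac{\|\bB+\bP\bW-\bW\|}{1-\|\bP\|}
\end{equation}
subject to $\|\bP\|\leq\ve$. Take the norm $\|\cdot\|_\infty$, and suppose that a largest entry in absolute value of column $k$ of $\bW$ belongs to a sensor $l$ that does not hear anchor $k$. Then $b_{lk}=0$, so
\begin{equation}
|(\bB+\bP\bW-\bW)_{lk}|\geq|w_{lk}|\left(1-\|\bP\|_\infty\right).
\end{equation}
Hence $u(\bB,\bP)\geq|w_{lk}|$ for every feasible pair and every $\ve<1$. Unless every sensor hears every anchor, this happens on a nonempty open set of targets. On a $(K+1)$-connected undirected graph, almost all of these targets are nevertheless reached exactly in $M$ steps.

The norm constraint does provide something that the spectral constraint does not: by~\eqref{errdyn}, the distance to the limit contracts at every step. Our construction divides by a small parameter, and we have no bound on the weights, on the transient, or on the sensitivity of the poles to rounding.

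\section{Conclusions}\label{conc}
On a $(K+1)$-connected undirected network with $K$ anchors, a generic steady-state map and the spectrum of the HDC iteration can be chosen independently, as long as $1$ is not an eigenvalue. Constant real weights then give exact convergence in $M$ steps, and the unrelaxed learning problem has optimal value zero at every speed. For $K\geq2$, there are $K$-connected networks on which this fails at every fixed speed.

The theorem is an existence result for a centralized design. We leave open how large the weights must be, whether they can be found efficiently, and exactly which directed graphs with given anchors allow finite-time convergence to a generic target.

\appendices
\section{Results Used in the Proofs}\label{app_res}
The first lemma lists standard facts on dimension; see~\cite[Ch.~1, Sec.~6]{shaf}. For (i), recall that real polynomials that are coprime over $\R$ are coprime over $\C$.

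\begin{lem}\label{lem_ag}
(i) If $f$ and $F$ are real polynomials in $\nu$ variables, $f$ is irreducible, and $f$ does not divide $F$, then their common zero set in $\C^\nu$ has dimension at most $\nu-2$.

(ii) Every nonempty fiber of a morphism from an irreducible complex variety $V'$ to a complex algebraic set $V$ has dimension at least $\dim V'-\dim V$.

(iii) If the zero set in $\C^n$ of a family of homogeneous polynomials has dimension at least two, it meets every hyperplane through the origin in a nonzero point.
\end{lem}

\begin{lem}[Fisher and Fuller~\cite{ff}]\label{lem_ff}
If all leading principal minors of a real square matrix $\bQ$ are nonzero, there is a real diagonal matrix $\bD$ such that all eigenvalues of $\bD\bQ$ are real and positive.
\end{lem}

\section{Learning without a Speed Requirement}\label{app_slow}
The following is the HDC form of the criteria in~\cite{llw,lin16}.

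\begin{lem}\label{lem_slow}
If every sensor has a fan, a generic target is realized with $\rho(\bP)<1$. Otherwise, all realizable targets lie in a proper algebraic subset of $\R^{M\times K}$.
\end{lem}
\begin{IEEEproof}
Suppose that every sensor has a fan. By Lemma~\ref{lem_gen}(a), for generic $\bW$ some $\bQ\in\cL(\bW)$ has all principal minors nonzero. Take $\bD$ from Lemma~\ref{lem_ff}. For small $\tau>0$, the matrix $\tau\bD\bQ\in\cL(\bW)$ has its eigenvalues in $(0,1)$, and~\eqref{param} gives the required pair.

Suppose that sensor $l$ has no fan. By Menger's theorem, some set $J$ of fewer than $K$ nodes, with $l\notin J$, meets every path from an anchor to $l$. Let $A$ be the set of nodes, including $l$, that have a path to $l$ avoiding $J$. Then $A\subseteq\Omega$, and the sensors in $A$ hear only nodes in $A\cup J$. If $\bQ_A$ is invertible, the rows $A$ of $[-\bB~|~\bQ]\bZ=\mathbf{0}$ show that row $l$ of $\bZ$ is a combination of the rows of $\bZ_J$. By continuity in $(\bB,\bP)$, the rows of $\bZ_{J+l}$ are dependent for every realizable target. Since $|J|+1\leq K$, this is a proper algebraic condition on $\bW$.
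\end{IEEEproof}

\end{document}
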